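# On the Optimal Query Complexity of Inference-Time Alignment with General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time alignment generates several responses from a frozen model and returns one of them with the help of a judge. When preferences can be cyclic, the natural target is a Nash equilibrium, and the cost of reaching it at inference time has not been determined. We determine this cost up to logarithmic factors. To return a response that no policy with coverage coefficient $C$ beats by more than $\epsilon$ on average, $\tilde\Theta(C/\epsilon^2)$ generations and $\tilde\Theta(C/\epsilon^4)$ pairwise comparisons are necessary and sufficient in the worst case. The largest tolerable error of the judge is $\tilde\Theta(\epsilon/C)$. One algorithm attains these rates for all $C$ at once, with no dependence on the number of possible responses, and the query lower bounds hold even for a perfect, noiseless judge. We also obtain nearly matching bounds for non-adaptive comparisons, for sampling from the KL-regularized Nash policy, and for computing smooth Nash equilibria of zero-sum games.

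## 1 Introduction

A language model can be aligned without changing its weights, by generating candidate responses and letting a judge select one. With a scalar reward the standard rule is Best-of-$N$, and the cost of selection is governed by how well the base model covers the policy one wants to compete with (Huang et al., 2025). Aggregated human preferences, however, can contain cycles that no scalar reward represents. The usual remedy treats alignment as a symmetric zero-sum game and seeks a Nash policy, which wins at least half of the time against every opponent (Dudík et al., 2015; Munos et al., 2024; Swamy et al., 2024).

Much less is known about reaching this target at inference time. Hosseini et al. (2026) solve the game restricted to a sample of responses. Their guarantees involve a unilateral coverage coefficient that is at least the number of possible responses, which is exponential in the response length. Daskalakis et al. (2024) show that the dependence on the number of actions disappears when deviations have bounded density. Their query bound is polynomial in the density bound and in $1/\epsilon$, but the optimal exponents were not identified, even for zero-sum games. This leaves the following question.

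> *How many generations and comparisons does it take to return a response that no covered policy can beat?*

We answer this question up to logarithmic factors. Our contributions are the following.

- We give an algorithm that uses $N$ generations and $Q$ comparisons with a judge of root mean squared error $\zeta$. Every policy with coverage coefficient $C$ beats its output by at most
$$\tilde O\Big(\zeta C+\sqrt{C/N}+(C/Q)^{1/4}\Big).$$
The algorithm does not need to know $C$.
- We prove that all three terms are necessary. The main result is the $\tilde\Omega(C/\epsilon^4)$ bound on comparisons. It holds although only one response has to be returned and, in the hard instances, about a quarter of all responses are good. If the comparisons must be made in a single batch, their number rises to $\tilde\Theta(C^2/\epsilon^4)$.
- The same methods give nearly optimal rates for three related problems. Sampling from the KL-regularized Nash policy to constant accuracy takes $\tilde\Theta(C\eta^4)$ comparisons, where $1/\eta$ is the regularization strength. Computing a weak $\sigma$-smooth Nash equilibrium of a zero-sum game takes $\tilde\Theta(1/(\sigma\epsilon^4))$ payoff queries. The minimax regret of dueling bandits against covered policies is $\tilde\Theta(C^{1/4}T^{3/4})$.

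Table 1 places these rates next to earlier ones.

**Table 1.** Cost of accuracy $\epsilon$ with an exact judge. Here $C$ bounds the density ratio to the base policy, and $\mathcal Y$ is the response set. The last row is for constant accuracy in total variation.

| Type | Result | Setting | Generations | Comparisons |
|---|---|---|---|---|
| Upper | Best-of-$N$ (see Huang et al., 2025) | Scalar reward | $\tilde O(C)$ | $\tilde O(C)$ |
| Upper | Hosseini et al. (2026) | General, all opponents | depends on $C_{\rm uni}\ge\lvert\mathcal Y\rvert$ | depends on $C_{\rm uni}$ |
| Upper | Daskalakis et al. (2024) | Smooth equilibria | $\mathrm{poly}(C/\epsilon)$ | $\mathrm{poly}(C/\epsilon)$ |
| Upper | **Theorem 1** | General | $\tilde O(C/\epsilon^2)$ | $\tilde O(C/\epsilon^4)$ |
| Lower | **Theorem 2** | General | $\tilde\Omega(C/\epsilon^2)$ | $\tilde\Omega(C/\epsilon^4)$ |
| Both | **Theorems 2, 3** | Non-adaptive | $\tilde\Theta(C/\epsilon^2)$ | $\tilde\Theta(C^2/\epsilon^4)$ |
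| Both | **Theorem 5** | KL-regularized | $\tilde\Theta(C\eta^2)$ | $\tilde\Theta(C\eta^4)$ |

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\mathcal P(\mathcal X)$ be the set of distributions on a finite set $\mathcal X$. We write $H$ for Shannon entropy, $\mathsf{KL}$ for Kullback–Leibler divergence and $\mathsf{Unif}$ for the uniform distribution. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ suppress polylogarithmic factors in the displayed parameters. They never hide a dependence on $|\mathcal Y|$.

## 2 Related Work

**Inference-Time Alignment.** Huang et al. (2025) characterize reward-based inference-time alignment through coverage, and use $\chi^2$-regularization to limit the effect of reward-model errors. We adopt their coverage coefficient and this regularizer. Hosseini et al. (2026) study the problem for general preferences. They measure the duality gap against all policies, including those the base model almost never samples. We instead charge each opponent for its own coverage.

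**Query Complexity of Games.** Grigoriadis and Khachiyan (1995) solve an $n\times n$ zero-sum game with $\tilde O(n/\epsilon^2)$ queries by randomized self-play. Each level of our algorithm is a regularized form of their method. Daskalakis et al. (2024) introduced smooth equilibria and showed that they can be found with a number of queries independent of $n$. Our upper bound for that problem uses the sparsification argument from the margin theory of boosting (Schapire et al., 1998; Breiman, 1999).

**Lower Bounds with Many Correct Answers.** Two-point arguments lose their force when nearby instances share most of their correct answers. Degenne and Koolen (2019) address this with a change of measure applied to individual answers. Ji et al. (2026a) sum such inequalities over pairs of instances to obtain minimax bounds for offline bandits with many optimal arms. The last step of our Lemma 4 is their pairing argument. The new ingredient is the control of the likelihood ratio when queries are adaptive and the evidence about an answer passes through other hidden labels.

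A fourth power of the signal strength also appears in detecting a planted dense subgraph with edge queries (Huleihel et al., 2024). Detection bounds do not give our result, because detection is cheap in our instances.

## 3 Preliminaries

We fix a prompt and omit it from the notation. Let $\mathcal Y$ be a finite set of responses and $\mu\in\mathcal P(\mathcal Y)$ a base policy with full support. A *preference kernel* is an antisymmetric function $M:\mathcal Y^2\to[-1,1]$, under which $y$ is preferred to $y'$ with probability $(1+M(y,y'))/2$. We extend it bilinearly:
$$M(q,\pi)=\sum_{y,y'}q(y)\pi(y')M(y,y').$$

An instance consists of $\mathcal Y$, $\mu$, a true kernel $M^*$ and a judge's kernel $M$ with
$$\mathbb E_{y,y'\sim\mu}\big[(M(y,y')-M^*(y,y'))^2\big]\le\zeta^2 .$$
An algorithm knows $\zeta$ and has two kinds of queries.

- A *generation* returns an independent draw from $\mu$.
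- A *comparison* of two generated responses $y,y'$ returns a number in $[-1,1]$ whose conditional mean given the past is $M(y,y')$. This covers both binary votes and exact values.

After at most $N$ generations and $Q$ comparisons, the algorithm returns one generated response. Its *induced policy* $\hat\pi$ is the law of that response. The algorithm is *non-adaptive* if it chooses all compared pairs before seeing any outcome.

**Coverage.** The coverage coefficients of a policy $q$ are
$$C^q=\sum_y\frac{q(y)^2}{\mu(y)},\qquad C^q_\infty=\max_y\frac{q(y)}{\mu(y)}.$$
They satisfy $1\le C^q\le C^q_\infty$.

**Minimax Risk.** The *exploitability* of $\pi$ by covered opponents is
$$\mathrm{Gap}_C(\pi)=\max_{q:\,C^q\le C}M^*(q,\pi).$$
A Nash policy has $\mathrm{Gap}_C\le0$ for every $C$. We study
$$\inf_{\mathtt{Alg}}\ \sup_{\text{instances}}\ \mathrm{Gap}_C(\hat\pi)\tag{1}$$
as a function of $N,Q,C$ and $\zeta$. The supremum includes response sets of every size.

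## 4 Algorithm and Exploitability Analysis

Suppose we generate a pool of $m$ responses and solve the game within it. The pool represents an opponent $q$ up to error about $\sqrt{C^q/m}$, while $Q$ comparisons solve the pooled game up to error about $\sqrt{m/Q}$. The best pool size therefore depends on the opponent.

Algorithm 1 runs one learner for each dyadic pool size, updates the larger pools less often, and mixes the learners by exponential weights. We identify $p\in\mathcal P([m])$ with the corresponding distribution on the first $m$ generated responses. The penalty $R(p)=m\|p\|_2^2$ discourages concentrating on a few responses about which the judge may be wrong.

> **Algorithm 1** (Multi-Scale Self-Play)
>
> **Input:** $N\ge2$, $Q\ge64$, $\zeta\ge0$.
>
> 1. Set $L=\log_2Q$. Let $T$ be the largest power of two with $T\le Q/(2L)$. Set $K=\lfloor\log_2\min\{N,T\}\rfloor$ and $\lambda=\zeta\sqrt K/2$. For $0\le k\le K$, set $m_k=2^k$ and $\alpha_k=\sqrt{2Lm_k/T}$.
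> 2. Generate $y_1,\dots,y_{m_K}$. Set $G^k=0\in\mathbb R^{m_k}$ for $k\in[K]$.
> 3. For $t=1,\dots,T$:
>    - For each $k\in[K]$, let $p_t^k$ maximize $\langle p,G^k\rangle-\lceil t/m_k\rceil\lambda R(p)+H(p)/\alpha_k$ over $\mathcal P([m_k])$.
>    - Set $w_t(k)\propto\exp\big(\alpha_0\big[\sum_{s<t}h_s(k)-\lambda\sum_{s\le t}R(p^k_s)\big]\big)$. Draw $z_t$ from $\nu_t=\sum_kw_t(k)p_t^k$.
>    - For each $k$, compare an independent draw from $p_t^k$ with $z_t$. Call the outcome $h_t(k)$.
>    - For each $k$ such that $m_k$ divides $t$, draw $s$ uniformly from $\{t-m_k+1,\dots,t\}$. Compare each of $y_1,\dots,y_{m_k}$ with $z_s$, and add the vector of outcomes to $G^k$.
>
> **Output:** $z_\tau$, where $\tau\sim\mathsf{Unif}([T])$.

The algorithm uses $m_K\le N$ generations and $2KT\le Q$ comparisons.

**Theorem 1.** *On every instance, the policy $\hat\pi$ induced by Algorithm 1 satisfies, for all policies $q$ simultaneously,*
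$$M^*(q,\hat\pi)\le3\sqrt L\,\zeta C^q+12\sqrt{\frac{C^qL}{N}}+21\Big(\frac{C^qL^3}{Q}\Big)^{1/4}.$$

Thus $\tilde O(C/\epsilon^2)$ generations and $\tilde O(C/\epsilon^4)$ comparisons give $\mathrm{Gap}_C(\hat\pi)\le\epsilon+\tilde O(\zeta C)$.

**Remark.** In regret minimization, no algorithm adapts optimally to an unknown number of optimal arms (Zhu and Nowak, 2020; Ji et al., 2026b). Adapting to $C$ costs only logarithmic factors here, because the responses used in a comparison need not be the ones returned.

## 5 Hardness Results

Our first lower bound shows that each of the three requirements in Theorem 1 is needed.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $C\ge8$ and $0<\epsilon\le1/400$. If an algorithm guarantees $\mathrm{Gap}_C(\hat\pi)\le\epsilon$ on every instance, then*
$$N\ge\frac{c\,C}{\epsilon^2\log(C/\epsilon)},\qquad Q\ge\frac{c\,C}{\epsilon^4\log(C/\epsilon)},\qquad\zeta\le\frac{3\epsilon}{C}.$$
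*This remains true if comparisons return exact values and only opponents with $C^q_\infty\le C$ are allowed. The first two bounds use only instances with $M=M^*$.*

Together, Theorems 1 and 2 show that for $C\ge8$ the minimax risk (1) is, up to logarithmic factors,
$$\min\Big\{1,\ \zeta C+\sqrt{C/N}+(C/Q)^{1/4}\Big\}.$$

Comparisons are often submitted in one batch to reduce latency. The next theorem shows that this costs a further factor of $C$.

**Theorem 3.** *Under the conditions of Theorem 2, a non-adaptive algorithm needs*
$$Q\ge\frac{c\,C^2}{\epsilon^4\log(C/\epsilon)}.$$
*Conversely, for every $N\ge3$ there is an algorithm that compares each pair among $N$ generations once and satisfies, for all $q$,*
$$M^*(q,\hat\pi)\le3\zeta C^q+12\sqrt{C^q\log N/N}.$$

**Remark.** With an exact scalar reward, Best-of-$N$ competes with all policies having $C^q_\infty\le C$ using $O(C\log(1/\epsilon))$ generations and comparisons. Allowing cycles changes the dependence on accuracy from $\log(1/\epsilon)$ to $\epsilon^{-2}$ for generations and to $\epsilon^{-4}$ for comparisons.

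## 6 Proof Overview of Hardness Results

### 6.1 Mechanism behind the Hard Instances

A noisy judge with a few types of responses does not give a hard instance. One can find a representative of each type and repeat each comparison $\epsilon^{-2}$ times. We therefore freeze the noise into the kernel, so that repeating a comparison reveals nothing new.

This is still not enough if good responses have a higher average win rate, since that rate can be estimated with $\epsilon^{-2}$ comparisons. We make the quality of a response visible only against rare opponents, which are themselves expensive to recognize.

Fix $n\ge16$, $\rho\in(0,1/2]$ and $\Delta\in(0,1/4]$. Independently, give each row $i\in[n]$ a uniform label $u_i\in\{0,1\}$, and give each column $j\in[n]$ a label $\beta_j\in\{-1,0,1\}$ with
$$\mathbb P(\beta_j=1)=\mathbb P(\beta_j=-1)=\rho/2.$$
Given the labels, draw independent signs $X_{ij}\in\{-1,1\}$ with
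$$\mathbb E[X_{ij}\mid u,\beta]=\Delta u_i\beta_j.\tag{2}$$

Rows with $u_i=1$ lose to columns with $\beta_j=-1$, whereas rows with $u_i=0$ are safe. Both kinds of row have average payoff zero. Labelling one column takes about $\Delta^{-2}$ reads, and only a $\rho$ fraction of columns is informative. Testing one row takes about $\Delta^{-2}$ *distinct* informative columns. This suggests a total cost of $1/(\rho\Delta^4)$.

### 6.2 Proof Outline of Theorems 2 and 3

A *searcher* is a randomized procedure that adaptively reads entries of $X$ and then outputs a row or abstains. Let $\bar Q$ be its expected number of reads and $\bar N$ the expected number of distinct columns it reads from. Let $P_a$ be the probability that it outputs a row with label $a$.

**Lemma 4.** *If*
$$\rho\Delta^2\min\{\bar N,\,8\Delta^2\bar Q\}\log n\le2^{-10},\tag{3}$$
*then $P_0\le2P_1+1/8$.*

The proof has three steps.

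1. Given $u$, the posterior means of the column labels are martingales. Their total quadratic variation has expectation at most $\rho\min\{\bar N,8\Delta^2\bar Q\}$.
2. This one quantity controls, for every safe row at once, the likelihood ratio against the instance in which that row is unsafe.
3. Flipping the label of the returned row pairs each correct answer with an incorrect answer of comparable probability.

To obtain a preference kernel, we take both rows and columns as responses and give rows a small extra advantage over columns. One opponent, which mixes the safe rows with the negative columns, then beats every policy obeying the conclusion of Lemma 4 by $\Omega(\Delta)$. Its density ratio is $O(1/\rho)$.

For Theorem 3 we hide this game in a random fraction $\gamma$ of the responses. A comparison chosen in advance is then informative with probability at most $\gamma^2$.

## 7 Conclusion and Future Work

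We characterized, up to logarithmic factors, the generations, comparisons and judge accuracy needed for inference-time alignment with general preferences. Comparisons dominate the query count, with order $C/\epsilon^4$ adaptively and $C^2/\epsilon^4$ in one batch.

Our lower bounds assume $C\ge8$ and use kernels of high rank. They leave open the regime $C\to1$ and the rates for structured judges. It would also be useful to know the optimal trade-off for a bounded number of batches, and the cost of sampling the KL-regularized Nash policy to high accuracy.

---

## Appendix A. Regularized Equilibria, Smooth Equilibria and Dueling Bandits

Throughout this appendix the judge is exact, so $M=M^*$.

### A.1 KL-Regularized Nash Policies

For $\eta>0$, the game with payoff $M(\pi,\pi')-\eta^{-1}\mathsf{KL}(\pi\|\mu)+\eta^{-1}\mathsf{KL}(\pi'\|\mu)$ has a unique equilibrium policy $\pi^*$ (Munos et al., 2024). It is a best response to itself, so
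$$\pi^*(y)\propto\mu(y)\exp\big(\eta M(y,\pi^*)\big).\tag{4}$$

**Theorem 5.** *Let $C\ge32$ and $\eta\ge800\log C$. To induce a policy within total variation distance $1/20$ of $\pi^*$ on every instance with $C^{\pi^*}_\infty\le C$, it is necessary and sufficient to use $\tilde\Theta(C\eta^2)$ generations and $\tilde\Theta(C\eta^4)$ comparisons.*

### A.2 Smooth Nash Equilibria

Let $A\in[-1,1]^{n\times n}$ be the payoff matrix of the maximizing row player. A strategy is *$\sigma$-smooth* if all its entries are at most $1/(\sigma n)$. Following Daskalakis et al. (2024), a pair $(p,p')$ is a *weak $\epsilon$-approximate $\sigma$-smooth Nash equilibrium* if
$$A(q,p')-\epsilon\le A(p,p')\le A(p,q')+\epsilon\qquad\text{for all $\sigma$-smooth }q,q'.$$

**Theorem 6.** *Let $\sigma\le1/8$ and $\epsilon\le1/400$. In the worst case over $n$ and $A$, finding such a pair with probability $9/10$ takes $\tilde\Theta(1/(\sigma\epsilon^4))$ queries to entries of $A$.*

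### A.3 Dueling Bandits with Many Arms

In each of $T$ rounds, a learner may generate new responses and then compares one pair $(z_t,z_t')$. Its regret is
$$\max_{q:\,C^q\le C}\ \frac12\sum_{t=1}^T\mathbb E\big[M(q,z_t)+M(q,z_t')\big].$$

**Theorem 7.** *For $T\ge C\ge8$, the minimax regret is $\tilde\Theta(C^{1/4}T^{3/4})$.*

With scalar rewards, regret $\tilde O(\sqrt{CT})$ is achievable against policies of density ratio at most $C$ (Krishnamurthy et al., 2020). General preferences therefore change the exponent of $T$.

## Appendix B. Proof of the Theorem in Section 4

### B.1 Representing an Opponent within the Pool

**Lemma 8.** *Let $y_1,\dots,y_{m'}$ be independent draws from $\mu$, let $m\le m'$, and let $\ell\ge\max\{1,\log m'\}$. For every policy $q$ there is $r\in\mathcal P([m])$, determined by $y_1,\dots,y_m$, such that*
$$\mathbb E\max_{j\le m'}\big[M(q,y_j)-M(r,y_j)\big]\le8\sqrt{C^q\ell/m},\qquad\mathbb E R(r)\le5C^q.$$

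*Proof.* Write $C=C^q$, $a=\sqrt{C\ell/m}$ and $B=C/a$. Define
$$\omega=\min\{q/\mu,B\},\qquad\omega_i=\omega(y_i),\qquad W=\frac1m\sum_{i\le m}\omega_i.$$
Let $r_i=\omega_i/(mW)$ if $W\ge1/2$, and let $r$ be uniform otherwise. Then $R(r)\le1+\frac4m\sum_i\omega_i^2$, which gives the second claim.

Let $\bar q=\mu\omega$. Since $(x-B)_+\le x^2/(4B)$, we have $\|q-\bar q\|_1\le a/4$. Hence
$$\mathbb E|1-W|\le a/4+\sqrt{C/m}\le5a/4.$$
In both cases of the definition of $r$, we have $\sum_i|r_i-\omega_i/m|\le3|1-W|$.

Put $\xi_{ij}=M(\bar q,y_j)-\omega_iM(y_i,y_j)$. Since $M(y_j,y_j)=0$, we have $\xi_{jj}\le1$, and so
$$M(q,y_j)-M(r,y_j)\le\frac a4+3|1-W|+\frac1m+\frac1m\sum_{i\le m,\,i\ne j}\xi_{ij}.$$
Given $y_j$, the terms of the last sum are independent and centered. They have variance at most $C$ and absolute value at most $2B$. For $s=1/(2B)$, each therefore satisfies $\mathbb E[e^{s\xi_{ij}}\mid y_j]\le e^{s^2C}$. Bounding the maximum by a log-sum-exp gives
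$$\frac1m\,\mathbb E\max_{j\le m'}\sum_{i\le m,\,i\ne j}\xi_{ij}\le\frac{\ell}{sm}+sC=\frac{5a}2.$$
Since $1/m\le a$, the four contributions sum to at most $7.5a$. ∎

### B.2 Proof of Theorem 1

Fix $q$ and $k\in[K]$. Take $r$ from Lemma 8 with $m=m_k$, $m'=m_K$ and $\ell=L$. Define
$$\bar R=\frac1T\sum_{t=1}^T\mathbb E\sum_{k'=1}^Kw_t(k')R(p_t^{k'}).$$

**The mixing weights.** The sequence $w_t$ follows the rule of Lemma 11 with gains $h_t$ and linear penalties $w\mapsto\lambda\sum_{k'}w(k')R(p_t^{k'})$. Given the past, $h_t(k)$ has mean $M(p_t^k,\nu_t)$, and $\langle w_t,h_t\rangle$ has mean $M(\nu_t,\nu_t)=0$. Comparing with the $k$-th vertex gives
$$\mathbb E\sum_t\big[M(p_t^k,\nu_t)-\lambda R(p_t^k)\big]+\lambda T\bar R\le\sqrt{2LT}.\tag{5}$$

**Level $k$.** The distribution $p_t^k$ is constant on each of $T/m_k$ batches of $m_k$ rounds. Across batches it follows the rule of Lemma 11 with penalty $\lambda R$.

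Let $p$ be its value in one batch, and let $g$ be the vector added to $G^k$ at the end of that batch. Both $r$ and $p$ are fixed when the batch begins, so
$$m_k\,\mathbb E\langle r-p,g\rangle=\mathbb E\sum_{t\in\text{batch}}\big[M(r,\nu_t)-M(p,\nu_t)\big].$$
Multiplying the bound of Lemma 11 by $m_k$ yields
$$\mathbb E\sum_t\big[M(r,\nu_t)-M(p_t^k,\nu_t)-\lambda R(r)+\lambda R(p_t^k)\big]\le\sqrt{2LTm_k}.\tag{6}$$

Add (5) and (6) and divide by $T$. Each $\nu_t$ is supported on the pool, and $\hat\pi=\frac1T\sum_t\mathbb E\nu_t$. Lemma 8 then gives
$$M(q,\hat\pi)\le5\lambda C^q-\lambda\bar R+8\sqrt{C^qL/m_k}+3\sqrt{m_kL/T}.\tag{7}$$

**The judge's error.** The density of the induced policy is
$$\frac{\hat\pi(y)}{\mu(y)}=\sum_{k'}\sum_{i\le m_{k'}}\mathbb E\big[w_\tau(k')p_\tau^{k'}(i)\,\big|\,y_i=y\big].$$
By Cauchy–Schwarz, its square is at most
$$\Big(\sum_{k',i}\mathbb E\Big[\frac{w_\tau(k')}{m_{k'}}\,\Big|\,y_i=y\Big]\Big)\Big(\sum_{k',i}\mathbb E\big[w_\tau(k')\,m_{k'}\,p_\tau^{k'}(i)^2\,\big|\,y_i=y\big]\Big).$$
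The first factor is at most $K$. Averaging over $y\sim\mu$ shows that $C^{\hat\pi}\le K\bar R$. Cauchy–Schwarz under $\mu\otimes\mu$ now gives
$$(M^*-M)(q,\hat\pi)\le\zeta\sqrt{C^qC^{\hat\pi}}\le\lambda(C^q+\bar R).\tag{8}$$
When we add (7) and (8), the terms in $\bar R$ cancel. The remaining penalty is $6\lambda C^q\le3\sqrt L\,\zeta C^q$.

**Choosing the level.** We have $T\ge4$ and $T\ge Q/(4L)$. If $C^q>T$, the claimed bound exceeds $1$ and holds trivially. Otherwise let $m_k$ be the largest power of two not exceeding $\min\{N,\sqrt{C^qT}\}$, so that $k\in[K]$. The last two terms of (7) are then at most
$$8\sqrt{2C^qL/N}+(8\sqrt2+3)\sqrt L\,(C^q/T)^{1/4}.$$
Substituting $T\ge Q/(4L)$ proves the theorem. ∎

## Appendix C. Proof of Theorems in Section 5

### C.1 Proof of Lemma 4

We prove that every searcher satisfies
$$P_0\le2P_1+\frac1n+64\rho\Delta^2\min\{\bar N,8\Delta^2\bar Q\}\log n.\tag{9}$$
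This implies the lemma because $n\ge16$. The right side is concave in $(\bar N,\bar Q)$, so we may fix the searcher's random seed. We may also assume that no entry is read twice.

Let $\mathbb P_u$ be the law given the row labels $u$, and let $\mathcal F_t$ be generated by the first $t$ reads. Under $\mathbb P_u$, the posterior of $\beta$ is proportional to its prior times $\prod(1+\Delta u_iX_{ij}\beta_j)$, where the product runs over the entries read. It is therefore a product over columns. Let $b_{j,t}$ and $v_{j,t}$ be the posterior mean and variance of $\beta_j$. Then $b_{j,0}=0$, and we write $b_j$ for the final mean.

**Step 1: The total information about the columns.** Suppose the $t$-th read is the entry $(i_t,j_t)$. Define
$$a_t=\Delta u_{i_t}v_{j_t,t-1},\qquad V=\sum_ta_t^2,$$
with $a_t=0$ after the searcher stops. Given $u$, the variable $a_t$ is $\mathcal F_{t-1}$-measurable.

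If $u_{i_t}=0$, no posterior changes. Otherwise write $b=b_{j_t,t-1}$. The outcome $x\in\{-1,1\}$ has probability $(1+x\Delta b)/2$, and
$$b_{j_t,t}-b_{j_t,t-1}=\frac{x\,a_t}{1+x\Delta b}.\tag{10}$$
This increment has conditional mean zero, conditional variance at least $a_t^2$, and absolute value at most $4a_t/3$. Orthogonality of martingale increments gives
$$\mathbb E_uV\le\sum_j\mathbb E_ub_j^2.$$

We bound each summand in two ways. Let $d_j$ be the number of reads in column $j$. The event $\{d_j\ge1\}$ is determined by entries outside column $j$, so it is independent of $\beta_j$. Since $b_j=0$ when $d_j=0$, Jensen's inequality gives
$$\mathbb E_ub_j^2\le\mathbb E_u\big[\beta_j^2\,\mathbf 1\{d_j\ge1\}\big]=\rho\,\mathbb P_u(d_j\ge1).$$

For the second bound, let $f_+,f_-,f_0$ be the mass functions of the final transcript given $u$ and $\beta_j=1,-1,0$ respectively. Let $f=\frac\rho2(f_++f_-)+(1-\rho)f_0$. Then $b_j=\frac\rho2(f_+-f_-)/f$. Summing over transcripts,
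$$
\begin{aligned}
\mathbb E_ub_j^2&\le\frac\rho2\sum\frac{(f_+-f_-)^2}{f_++f_-}\le\rho\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\\
&\le2\rho\big[\mathsf{KL}(f_0\|f_+)+\mathsf{KL}(f_0\|f_-)\big].
\end{aligned}
$$
The last step uses the triangle inequality and the bound $\sum(\sqrt g-\sqrt{g'})^2\le\mathsf{KL}(g\|g')$.

Columns are independent given $u$, so only reads in column $j$ contribute to the chain rule for these divergences. Each contributes at most $-\frac12\log(1-\Delta^2)\le\Delta^2$. Moreover, $\mathbb E_u[d_j\mid\beta_j=0]\le2\,\mathbb E_ud_j$ because $\rho\le1/2$. Thus $\mathbb E_ub_j^2\le8\rho\Delta^2\,\mathbb E_ud_j$.

Summing over $j$ and averaging over $u$ gives
$$\mathbb EV\le\rho\min\{\bar N,8\Delta^2\bar Q\}.\tag{11}$$

**Step 2: The likelihood ratio for one row.** Fix $u$ and a row $i$ with $u_i=0$. Let $u^i$ be $u$ with this label changed to $1$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the entire row $X_{i1},\dots,X_{in}$.

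The density of $(\beta,X)$ under $\mathbb P_{u^i}$ with respect to $\mathbb P_u$ is $\prod_j(1+\Delta X_{ij}\beta_j)$. Under $\mathbb P_u$, row $i$ is independent of $\beta$ and of the other rows. The posterior of $\beta$ given $\mathcal G_t$ is therefore the same product as given $\mathcal F_t$. Taking conditional expectations, the likelihood ratio on $\mathcal G_t$ is
$$\Lambda_t=\prod_j(1+\Delta X_{ij}b_{j,t}),\qquad\Lambda_0=1.$$
We have $\Lambda_t/\Lambda_{t-1}=1+\xi_t$, where
$$\xi_t=\frac{\Delta X_{ij_t}(b_{j_t,t}-b_{j_t,t-1})}{1+\Delta X_{ij_t}b_{j_t,t-1}}.$$
By (10), the $\xi_t$ are martingale differences for $(\mathcal G_t)$ under $\mathbb P_u$, and $|\xi_t|\le2\Delta a_t\le1/8$. Since $\log(1+x)\ge x-x^2$ on this range, the final ratio $\Lambda$ satisfies
$$\log\Lambda\ge\sum_t\xi_t-4\Delta^2V.$$

Set $V_0=1/(64\Delta^2\log n)$. If $V\le V_0$ and $\Lambda<1/2$, then $\sum_t\xi_t\le-1/2$. By Hoeffding's lemma, for every $s>0$ the process
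$$\exp\Big(-s\sum_{t'\le t}\xi_{t'}-2s^2\Delta^2\sum_{t'\le t}a_{t'}^2\Big)$$
is a supermartingale. Markov's inequality with $s=1/(8\Delta^2V_0)$ gives
$$\mathbb P_u(\Lambda<1/2,\ V\le V_0)\le\exp\Big(-\frac1{32\Delta^2V_0}\Big)=n^{-2}.$$

**Step 3: Pairing.** Let $\hat\imath$ be the output. Since $\mathbb P_{u^i}(\hat\imath=i)=\mathbb E_u[\Lambda\mathbf 1\{\hat\imath=i\}]$, Step 2 implies
$$\mathbb P_u(\hat\imath=i,\ V\le V_0)\le2\,\mathbb P_{u^i}(\hat\imath=i)+n^{-2}.$$
The map $(u,i)\mapsto(u^i,i)$ is a bijection from pairs with $u_i=0$ to pairs with $u_i=1$. Also, $V$ does not depend on $i$. Summing over these pairs with weight $2^{-n}$ gives
$$P_0\le2P_1+1/n+\mathbb P(V>V_0).$$
Markov's inequality and (11) yield (9). ∎

### C.2 From Sign Matrices to Preference Kernels

Fix $\gamma\in(0,1]$ and a tolerance $\vartheta\in(0,\Delta/50]$. Let $n=\lceil c_0(\gamma\rho\vartheta^2)^{-2}\rceil$, where $c_0$ is a large absolute constant.

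Draw $(u,\beta,X)$ as in (2). The response set consists of the $n$ rows and the $n$ columns, and $\mu$ is uniform. Independently declare each response *live* with probability $\gamma$. Define the antisymmetric kernel $M=M^*$ as follows.

- For a live row $i$ and a live column $j$, set $M(i,j)=\frac12(X_{ij}+\Delta/6)$.
- For live $y$ and non-live $y'$, set $M(y,y')=1$.
- All pairs not determined by these rules and antisymmetry have value $0$.

Comparisons return exact values.

The labels divide the responses into five classes, two of rows and three of columns. Let $\mathcal E$ be the event that both of the following hold.

1. Each class has at least $\gamma\rho n/4$ live members.
2. In every row and every column of $X$, the average over the live members of each opposite class is within $\vartheta$ of its mean in (2).

Chernoff's and Hoeffding's inequalities give
$$\mathbb P(\mathcal E^c)\le5e^{-\gamma\rho n/16}+10n\,e^{-\gamma\rho\vartheta^2n/8}\le1/100.$$
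The last step holds for large $c_0$ because $\gamma\rho\vartheta^2n\ge\sqrt{c_0n}$.

Any alignment algorithm defines a searcher. The searcher draws the live set itself and simulates the algorithm. It reads $X_{ij}$ when a live row $i$ is compared with a live column $j$. It outputs the returned response if that response is a live row, and abstains otherwise.

Define the score $\psi(i)=u_i-1/6$ for live rows $i$, and $\psi(y)=1/6$ for all other responses.

**Lemma 9.** *On $\mathcal E$ there is a policy $q$ with $C^q_\infty\le4/(\gamma\rho)$ such that, for every policy $\pi$,*
$$M(q,\pi)\ge\frac\Delta4\big(\mathbb E_\pi\psi-0.02\big).\tag{12}$$
*If the searcher defined by an algorithm satisfies (3), then $\mathbb E_{\hat\pi}\psi\ge0.115$ on some instance in $\mathcal E$.*

*Proof.* Let $q$ spread mass $1/2$ uniformly over the live rows with label $0$, and mass $1/2$ uniformly over the live columns with label $-1$. The bound on $C^q_\infty$ follows from the class sizes.

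On $\mathcal E$, the three kinds of response satisfy
$$
\begin{aligned}
M(q,i)&\ge\tfrac14(\Delta u_i-\Delta/6-\vartheta)&&\text{for a live row }i,\\
M(q,j)&\ge\tfrac14(\Delta/6-\vartheta)&&\text{for a live column }j,\\
M(q,y)&=1&&\text{for a non-live response }y.
\end{aligned}
$$
This proves (12).

By Lemma 4, the expected score of the output over the random instance is
$$\frac16+\frac13(2P_1-P_0)\ge\frac18.$$
The event $\mathcal E^c$ contributes at most $0.01$ to this expectation, which proves the second claim. ∎

### C.3 Proof of Theorem 2

Take $\gamma=1$, $\rho=4/C$, $\Delta=100\epsilon$ and $\vartheta=\Delta/50$. Then $\log n=O(\log(C/\epsilon))$. The searcher has $\bar N\le N$ and $\bar Q\le Q$.

If (3) held, Lemma 9 would give an instance and an opponent with $C^q_\infty\le C$ such that
$$M(q,\hat\pi)\ge0.095\,\Delta/4>\epsilon.$$
Hence (3) fails, which means that
$$N>\frac{C}{2^{12}\Delta^2\log n}\qquad\text{and}\qquad Q>\frac{C}{2^{15}\Delta^4\log n}.$$

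For the bound on $\zeta$, take three responses with $\mu(1)=\mu(2)=1/C$. Under the judge, responses $1$ and $2$ tie, and both beat response $3$ with margin $1$. Consider two true kernels that agree with the judge except that $M^*(1,2)=\pm\delta$, where $\delta=\min\{1,C\zeta/\sqrt2\}$. Both have mean squared error $2\delta^2/C^2\le\zeta^2$.

The algorithm induces the same $\hat\pi$ in both cases. The point mass on the better of responses $1$ and $2$ has $C^q_\infty=C$. It wins by $\hat\pi(3)+\delta\hat\pi(2)$ in one case and by $\hat\pi(3)+\delta\hat\pi(1)$ in the other. One of these is at least $\delta/2$. Hence $\delta\le2\epsilon<1$, and $\zeta\le3\epsilon/C$. ∎

### C.4 Proof of Theorem 3

**Lower bound.** Take $\rho=1/2$, $\gamma=8/C$, $\Delta=100\epsilon$ and $\vartheta=\Delta/50$. The pairs compared by a non-adaptive algorithm are independent of the live set, so $\bar Q\le\gamma^2Q$. As in Appendix C.3, condition (3) must fail. Therefore $4\Delta^4\gamma^2Q\log n>2^{-10}$, which is the claimed bound.

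**Upper bound.** Let $\hat M$ be the antisymmetric $N\times N$ matrix of outcomes, and let $\lambda=\zeta/2$. The function $\hat M(r,p)-\lambda R(r)+\lambda R(p)$ is concave in $r$, convex in $p$ and antisymmetric. By the minimax theorem, there is $p$ for which it is nonpositive for every $r$. The algorithm returns a draw from this $p$.

Take $r$ from Lemma 8 with $m=m'=N$ and $\ell=\log N$. Given the pool, each $(M-\hat M)(r,y_j)$ is sub-Gaussian with variance proxy $\|r\|_2^2$. Thus
$$\mathbb E\max_j(M-\hat M)(r,y_j)\le\sqrt{2\log N}\;\mathbb E\|r\|_2\le\sqrt{10C^q\log N/N}.$$
It follows that
$$M(q,\hat\pi)\le5\lambda C^q-\lambda\,\mathbb ER(p)+12\sqrt{C^q\log N/N}.$$
The argument for (8), with a single level, gives $(M^*-M)(q,\hat\pi)\le\lambda(C^q+\mathbb ER(p))$. Adding the two bounds completes the proof. ∎

## Appendix D. Proof of Theorems in Appendix A

### D.1 Proof of Theorem 5

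Equation (4) and $M(\pi^*,\pi^*)=0$ give
$$\eta M(y,\pi^*)=\log\frac{\pi^*(y)}{\mu(y)}-\mathsf{KL}(\pi^*\|\mu).$$
Hence, for every $\pi$,
$$\mathsf{KL}(\pi\|\pi^*)=\eta M(\pi^*,\pi)+\mathsf{KL}(\pi\|\mu)-\mathsf{KL}(\pi^*\|\mu).\tag{13}$$

**Upper bound.** Generate $m$ responses, where $m/\log m\ge C$. Run the rule of Lemma 11 for $T$ rounds with penalty $D(p)/\eta$, where $D(p)=\sum_ip_i\log(mp_i)$. In round $t$, draw $z_t\sim p_t$ and obtain the gain vector by comparing the whole pool with $z_t$. Return $z_\tau$ for a uniform $\tau$.

Let $r$ be the distribution constructed in Lemma 8 for $q=\pi^*$, with $m'=m$ and $\ell=\log m$. Lemmas 8 and 11, together with $M(p_t,p_t)=0$, give
$$\eta M(\pi^*,\hat\pi)+\mathbb ED(p_\tau)\le\mathbb ED(r)+8\eta\sqrt{\frac{C\log m}m}+\eta\sqrt{\frac{2\log m}T}.$$
Since $\hat\pi(y)/\mu(y)=\frac1m\sum_i\mathbb E[mp_\tau(i)\mid y_i=y]$, convexity of $x\log x$ gives $\mathsf{KL}(\hat\pi\|\mu)\le\mathbb ED(p_\tau)$.

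It remains to bound $\mathbb ED(r)$. In the proof of Lemma 8 we now have $B\ge C$, so $\omega=\pi^*/\mu$. Let $F=\frac1m\sum_i\omega_i\log\omega_i$, whose mean is $\mathsf{KL}(\pi^*\|\mu)$.

- If $W\ge1/2$, then $D(r)=F/W-\log W$ and $-\log2\le F/W\le\log C$.
- If $W<1/2$, then $D(r)=0$ and $F\ge-1/e$.

In both cases $D(r)\le F+(2+\log C)|1-W|$. Using $\mathbb E|1-W|\le\sqrt{C/m}$ and (13), we obtain
$$\mathsf{KL}(\hat\pi\|\pi^*)\le(2+\log C)\sqrt{\frac Cm}+8\eta\sqrt{\frac{C\log m}m}+\eta\sqrt{\frac{2\log m}T}.$$
This is at most $1/200$ for suitable $m=\tilde O(C\eta^2)$ and $T=O(\eta^2\log m)$. Pinsker's inequality gives the required accuracy, and the number of comparisons is $mT$.

**Lower bound.** Use the construction of Appendix C.2 with
$$\gamma=1,\qquad\rho=\frac{16}C,\qquad\Delta=\frac{200\log C}\eta,\qquad\vartheta=\frac1{36\eta^3}.$$

We first check that $C^{\pi^*}_\infty\le C$ on $\mathcal E$. Let $\bar M$ be the kernel with each $X_{ij}$ replaced by its mean in (2), and let $\bar\pi$ be its regularized Nash policy. By (4), $\bar\pi$ is constant on each class. Hence $\bar\pi/\mu\le8/\rho$, and $|(M-\bar M)(y,\bar\pi)|\le\vartheta$ for all $y$.

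Add (13) for the two kernels and apply Pinsker's inequality:
$$\|\pi^*-\bar\pi\|_1^2\le\mathsf{KL}(\bar\pi\|\pi^*)+\mathsf{KL}(\pi^*\|\bar\pi)=\eta(M-\bar M)(\pi^*,\bar\pi)\le\eta\vartheta.$$
Thus, for every $y$,
$$\eta\,|M(y,\pi^*)-\bar M(y,\bar\pi)|\le\eta\big(\sqrt{\eta\vartheta}+\vartheta\big)\le1/3.$$
By (4), $\pi^*\le e^{2/3}\bar\pi\le C\mu$, as required.

Next let $q$ be the opponent of Lemma 9. Equation (13) gives $\eta M(q,\pi^*)\le\mathsf{KL}(q\|\mu)\le\log C$. By (12), this implies $\mathbb E_{\pi^*}\psi\le0.04$.

If (3) held, some instance in $\mathcal E$ would have $\mathbb E_{\hat\pi}\psi\ge0.115$. The range of $\psi$ has length one, so the total variation distance would be at least $0.075>1/20$. Therefore (3) fails. Since $\log n=O(\log(C\eta))$, we get $N=\tilde\Omega(C\eta^2)$ and $Q=\tilde\Omega(C\eta^4)$. ∎

### D.2 Proof of Theorem 6

**Lemma 10.** *Fix $m\ge3$ columns of $A$, and draw rows $x_1,\dots,x_m$ independently and uniformly. With probability at least $1-1/m$, every distribution $p'$ on these columns and every $\sigma$-smooth $q$ satisfy*
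$$A(q,p')\le\max_iA(x_i,p')+O\Big(\frac{\log m}{\sqrt{\sigma m}}\Big).$$

*Proof.* For a fixed function $g$ on the rows, the fraction of rows with $g>\max_ig(x_i)$ exceeds $a$ with probability at most $e^{-am}$. Indeed, this requires all samples to miss a fixed upper level set of mass greater than $a$.

There are at most $m^k$ averages of $k$ of the fixed columns, allowing repetition. By a union bound over $k\le m$, with probability at least $1-1/m$ the fraction above is at most $(k+2)\log m/m$ for every such average. For $k>m$ this bound is trivial. Assume this event.

Let $f=A(\cdot,p')$ and $f_{\max}=\max_if(x_i)$. Given $s\in(0,2]$, let $g$ be the average of $k=\lceil32\log m/s^2\rceil$ columns drawn from $p'$. At each row, $|g-f|>s/2$ with probability at most $2m^{-4}$. Some realization of $g$ is therefore within $s/2$ of $f$ on all sampled rows and on all but a $1/m$ fraction of all rows.

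Outside that fraction, $f>f_{\max}+s$ implies $g>\max_ig(x_i)$. So the fraction of rows with $f>f_{\max}+s$ is at most $c_1\log^2m/(s^2m)$, for an absolute constant $c_1$. Consequently,
$$A(q,p')-f_{\max}\le\int_0^2\min\Big\{1,\frac{c_1\log^2m}{\sigma s^2m}\Big\}\,ds\le\frac{2\sqrt{c_1}\log m}{\sqrt{\sigma m}}.\qquad∎$$

**Upper bound.** Sample $m=\tilde O(1/(\sigma\epsilon^2))$ rows and as many columns, with $m\ge40$ large enough that the error in Lemma 10 is at most $\epsilon/2$. Use Lemma 12 to solve the sampled game to duality gap $\epsilon/2$, stopping after twenty times its bound on the expected number of queries.

Apply Lemma 10 to each player. The result is a weak $\epsilon$-approximate $\sigma$-smooth equilibrium with probability at least $1-2/m-1/20\ge9/10$. The number of queries is $O(m\log m/\epsilon^2)$.

**Lower bound.** Let $A=X$, with $\gamma=1$, $\rho=4\sigma$, $\Delta=100\epsilon$ and $\vartheta=\Delta/50$. On $\mathcal E$, the uniform distributions on $\{i:u_i=0\}$ and on $\{j:\beta_j=-1\}$ are $\sigma$-smooth. Any valid output $(p,p')$ therefore satisfies
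$$-\vartheta-\epsilon\le A(p,p')\le-\Delta\,p(\{i:u_i=1\})+\vartheta+\epsilon.$$
Hence $p(\{i:u_i=1\})\le0.06$.

The searcher that outputs a draw from $p$ has $P_0\ge0.89\cdot0.94>0.83$ and $P_1<0.17$. This violates the conclusion of Lemma 4, so (3) fails. Thus $Q=\tilde\Omega(1/(\sigma\epsilon^4))$. ∎

### D.3 Proof of Theorem 7

**Upper bound.** Generate $m=\lceil\sqrt{CT}\rceil$ responses. Let two copies of Exp3 choose $z_t$ and $z_t'$ and play against each other, as in the sparring scheme of Ailon et al. (2014) and Dudík et al. (2015). Against any adaptive sequence of bounded gains, Exp3 has expected regret $O(\sqrt{mT\log m})$ to each fixed arm (Auer et al., 2002).

Condition on the pool, and add the two regret bounds against the distribution $r$ of Lemma 8. The learners' own payoffs cancel by antisymmetry, so
$$\sum_t\mathbb E\big[M(r,z_t)+M(r,z_t')\big]=O\big(\sqrt{mT\log m}\big).$$
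Replacing $r$ by $q$ costs at most $16T\sqrt{C\log m/m}$. Both terms are $\tilde O(C^{1/4}T^{3/4})$.

**Lower bound.** Given a learner, return a uniformly random one of the $2T$ responses it played. This alignment algorithm uses $T$ comparisons, and its exploitability is the learner's regret divided by $T$. By Theorem 2, on some instance this exceeds $c'(C/(T\log T))^{1/4}$, for a small absolute constant $c'>0$. ∎

## Appendix E. Auxiliary Lemmas

The first lemma is the standard analysis of regularized dual averaging (Xiao, 2010), stated for penalties that are known one step in advance.

**Lemma 11.** *Let $g_1,\dots,g_T\in[-1,1]^d$, let $\phi_1,\dots,\phi_T$ be continuous convex functions on $\mathcal P([d])$, and let $\ell>0$ satisfy $\ell\ge\log d$. With $\alpha=\sqrt{2\ell/T}$, let $p_t$ maximize*
$$F_t(p)=\sum_{s<t}\langle p,g_s\rangle-\sum_{s\le t}\phi_s(p)+H(p)/\alpha.$$
*Then, for every $r\in\mathcal P([d])$,*
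$$\sum_{t=1}^T\big[\langle r-p_t,g_t\rangle-\phi_t(r)+\phi_t(p_t)\big]\le\sqrt{2\ell T}.$$

*Proof.* Let $U_t=\max_p[F_t(p)+\langle p,g_t\rangle]$ and $U_0=(\log d)/\alpha$. The function $F_t$ is $(1/\alpha)$-strongly concave in $\ell_1$, so
$$U_t\le F_t(p_t)+\langle p_t,g_t\rangle+\alpha/2.$$
Also $F_t(p_t)\le U_{t-1}-\phi_t(p_t)$. Sum over $t$ and use $U_T\ge\sum_t[\langle r,g_t\rangle-\phi_t(r)]$. ∎

**Lemma 12** (Grigoriadis and Khachiyan, 1995). *For a zero-sum game with matrix $A\in[-1,1]^{m\times m}$, a randomized algorithm finds strategies $p,p'$ with $\max_iA(i,p')-\min_jA(p,j)\le\epsilon$, reading $O(m\log m/\epsilon^2)$ entries in expectation.*

## References

- N. Ailon, Z. Karnin and T. Joachims (2014). Reducing dueling bandits to cardinal bandits. *ICML*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
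- L. Breiman (1999). Prediction games and arcing algorithms. *Neural Computation*.
- C. Daskalakis, N. Golowich, N. Haghtalab and A. Shetty (2024). Smooth Nash equilibria: Algorithms and complexity. *ITCS*. arXiv:2309.12226.
- R. Degenne and W. M. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins and M. Zoghi (2015). Contextual dueling bandits. *COLT*.
- M. D. Grigoriadis and L. G. Khachiyan (1995). A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*.
- H. Hosseini, D. Mandal and D. Zhang (2026). Inference-time Nash alignment. arXiv:2609.08082.
- A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy and D. J. Foster (2025). Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*.
- W. Huleihel, A. Mazumdar and S. Pal (2024). Random subgraph detection using queries. *JMLR*.
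- K. Ji, Q. Di, H. Zhao, Q. Zhao and Q. Gu (2026a). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- K. Ji, Q. Di, Q. Zhao, H. Zhao and Q. Gu (2026b). Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659.
- A. Krishnamurthy, J. Langford, A. Slivkins and C. Zhang (2020). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*.
- R. Munos et al. (2024). Nash learning from human feedback. *ICML*.
- R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*.
- G. Swamy, C. Dann, R. Kidambi, Z. S. Wu and A. Agarwal (2024). A minimaximalist approach to reinforcement learning from human feedback. *ICML*.
- L. Xiao (2010). Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*.
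- Y. Zhu and R. Nowak (2020). On regret with multiple best arms. *NeurIPS*.
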